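\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\Cont}{\mathsf{Cont}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}

\title{Interactive Systems Have Information-Theoretic Proxies Exactly When Infinitely-Often One-Way Functions Do Not Exist}
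\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marcussen, Putterman, and Vadhan showed that any two distributions have computationally indistinguishable \emph{proxies}, whose information-theoretic distinguishability determines how well efficient tests do on many samples. We ask when this remains true of efficient, stateful \emph{interactive systems}, which a distinguisher may query maliciously for polynomially many rounds. For uniform distinguishers, error $o(1)$, and any constant number of sequential sessions, we prove that proxies always exist if and only if infinitely-often one-way functions do not. The same condition is equivalent to the Halevi--Rabin bound $1-(1-\delta)^k$ for polynomially many \emph{concurrent} sessions, up to a factor $1+\eps$ and an inverse-polynomial term.

The main step is a general theorem. Without infinitely-often one-way functions, every efficient party with constant-size input and output can be given a rule for quitting early. The rule rarely affects honest executions, and it leaves unbounded attackers no stronger than polynomial-time ones, up to any constant error. Hence every finite two-party functionality with a stand-alone maliciously secure protocol either implies infinitely-often one-way functions or has (possibly inefficient) statistically secure protocols with arbitrarily small error. This extends the theorem of Berman, Haitner, and Tentes from coin flipping to all finite two-party functionalities.

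The exponent in the running time of our attacks depends on the error $\eps$. This is unavoidable for attacks that only sample honest continuations: already for coin flipping, they need $n^{\Omega(\log(1/\eps))}$ queries.
\end{abstract}

\section{Introduction}

Suppose that we can open $k$ sessions with a machine, and must decide which of two programs $S_0,S_1$ it runs. If each session only returns a sample from a distribution $X_0$ or $X_1$, the best advantage is $\dTV(X_0^{\otimes k},X_1^{\otimes k})$. Two standard estimates relate it to the total variation distance $\dTV$ and the Hellinger distance $d_H$ of a single sample:
\begin{gather}
\dTV(X_0^{\otimes k},X_1^{\otimes k})\le 1-(1-\dTV(X_0,X_1))^k, \label{eq:tv}\\
1-e^{-k\,d_H^2(X_0,X_1)}\le \dTV(X_0^{\otimes k},X_1^{\otimes k})\le \sqrt{2k}\,d_H(X_0,X_1). \label{eq:hel}
\end{gather}

Halevi and Rabin \cite{HR08}, and later Geier \cite{Gei22}, proved a computational form of (\ref{eq:tv}). Marcussen, Putterman, and Vadhan \cite{MPV25} found a general reason for such results. Using multicalibration, they constructed proxies $\widetilde X_0,\widetilde X_1$, indistinguishable from $X_0,X_1$, such that the advantage of small circuits on $k$ real samples is essentially $\dTV(\widetilde X_0^{\otimes k},\widetilde X_1^{\otimes k})$. Information-theoretic estimates then transfer at once. Refinements and related characterizations appear in \cite{DT25,HV25,SZ26}. All of these characterizations concern samples that the distinguisher receives passively.

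In cryptography, a session is usually a conversation with a party that keeps a secret state. Much less is known here. The bound of \cite{HR08} covers sessions that are run one after another. The product theorems and the hardcore lemma of Maurer and Tessaro \cite{MT09,Tes11} cover systems that are stateless once a key is fixed. For general systems, we ask:

\begin{quote}
\emph{When is the computational security of an interactive system the information-theoretic security of an indistinguishable proxy?}
\end{quote}

One-way functions are a natural suspect, and a counterexample based on them is not hard to find. The difficulty is to show that they are the only obstacle. If they do not exist, we can estimate posterior probabilities along the transcripts of a fixed efficient strategy \cite{IL89}. But a proxy must withstand \emph{every} strategy, and computing an optimal strategy is PSPACE-hard in general. The same difficulty arises in proving that weak coin flipping requires one-way functions. After progress in \cite{IL89,MPS10,HO14}, that was established for every constant bias by Berman, Haitner, and Tentes \cite{BHT18}. We overcome the difficulty for arbitrary systems.

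\subsection{Main Results}

Throughout, efficient algorithms are uniform and run in probabilistic polynomial time (PPT) in the security parameter $n$. An efficient \emph{system} is a stateful PPT machine that answers polynomially many messages from a \emph{partner}. Formal definitions are in Section~\ref{sec:prelim}.

Fix an infinite set $I\subseteq\N$ of security parameters; the main case is $I=\N$. Let $\Delta_k(S_0,S_1)$, a function of $n$, be the best advantage of an unbounded distinguisher that runs $k$ independent sessions one after another. Its computational counterpart is
\[
\alpha_k(S_0,S_1)=\sup_{\text{PPT }\sD}\ \limsup_{n\in I}\ (\text{advantage of $\sD$ with $k$ sequential sessions}).
\]
For $\delta:\N\to[0,1]$, we call $S_0,S_1$ \emph{$\delta$-indistinguishable on $I$} if every PPT distinguisher with one session has advantage at most $\delta(n)+n^{-\omega(1)}$ on $I$.

\begin{theorem}\label{thm:main}
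The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Infinitely-often one-way functions do not exist.
\item For all efficient systems $S_0,S_1$ and every infinite $I$, there are (possibly inefficient) systems $\tS_0,\tS_1$ such that:
\begin{enumerate}[label=\arabic*.]
\item for $b\in\{0,1\}$, every PPT distinguisher has advantage $o(1)$ on $I$ between $S_b$ and $\tS_b$;
\item for every constant $k$, $\ \alpha_k(S_0,S_1)=\limsup_{n\in I}\Delta_k(\tS_0,\tS_1)$.
\end{enumerate}
\item Whenever efficient systems $S_0,S_1$ are $\delta$-indistinguishable on an infinite set $I$, every PPT distinguisher that arbitrarily interleaves $k=k(n)\le\poly(n)$ sessions has advantage at most
\[
(1+\eps)\bigl(1-(1-\delta)^k\bigr)+n^{-c}
\]
for all constants $\eps,c>0$ and all large $n\in I$.
\end{enumerate}
\end{theorem}

Item (b) is the interactive counterpart of the main theorem of \cite{MPV25}, with error $o(1)$ in place of an arbitrarily small concrete error. It also gives a counterpart of (\ref{eq:hel}); see Corollary~\ref{cor:hel}. Item (c) is meaningful even for $\delta=1/\poly(n)$.

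Our proxies have a simple form. A \emph{filter} $F$ is a set of partial transcripts. The filtered system $S^F$ runs $S$, and quits when a message of the partner puts the transcript in $F$. The next theorem applies to any system with a private \emph{outcome} $O$ in a fixed finite set. For example, $O$ may consist of the input and output of a party in a protocol.

\begin{theorem}[Emulation]\label{thm:emul}
Assume that infinitely-often one-way functions do not exist. Let $S$ be an efficient system, $\sH$ a PPT partner, and $\eps>0$ a constant. There are a (possibly inefficient) filter $F$, a finite set $\cZ$, and finitely many PPT partners $\sE_1,\dots,\sE_N$ with outputs in $\cZ$ such that, for all large $n$:
\begin{enumerate}
\item $\sH$ triggers $F$ with probability at most $\eps$.
\item For every unbounded partner $\sP$, there are a distribution $w$ on $[N]$ and a randomized map $\Sim$ for which the following are within total variation distance $\eps$:
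\begin{itemize}
\item $(O,\text{output of }\sP)$, when $\sP$ interacts with $S^F$;
\item $(O,\Sim(\text{output of }\sE_i))$, when $i\sim w$ and $\sE_i$ interacts with $S$.
\end{itemize}
\end{enumerate}
\end{theorem}

The theorem does not refer to any particular security goal, so it applies to secure computation in general. A two-party functionality, possibly randomized, is \emph{finite} if its input and output sets are finite and do not depend on $n$.

\begin{theorem}\label{thm:2pc}
Suppose that a finite two-party functionality has a PPT protocol with stand-alone security against malicious PPT adversaries, with error at most $\beta+o(1)$ for a constant $\beta\ge0$. Security may be with abort or with guaranteed output. Then either infinitely-often one-way functions exist, or for every $\eps>0$ the functionality has a (possibly inefficient) protocol that is secure in the same sense against unbounded adversaries, with statistical error at most $\beta+\eps$.
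\end{theorem}

To our knowledge, the necessity of one-way functions was previously known only for particular tasks and classes of tasks \cite{IL89,MPR10,MPS10,HO14,BHT18}. The theorem of \cite{BHT18} also follows from the case $k=2$ of Theorem~\ref{thm:main}(c); see Remark~\ref{rem:bht}.

The running time of the $\sE_i$ is a polynomial whose degree depends on $\eps$. The attack in \cite{BHT18} shares this feature. Our last result shows that it is inherent in attacks based on sampling honest continuations. Consider the coin-flipping protocol in which Alice and Bob alternately send uniform $n$-bit strings, and a function $f$ of the transcript names the winner. Honest continuations are trivial to sample, and the only cost is evaluating $f$.

\begin{theorem}\label{thm:lower}
Let $n$ be large and $2\le d\le\log n$, and let the protocol above have $4dn^3$ rounds. Take any cheating strategy for Alice and any cheating strategy for Bob, each making at most $n^{d-1}/4$ oracle queries to $f$. Then there is an $f$ for which each strategy loses against the honest opponent with probability at least $4^{-d-1}$.
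\end{theorem}

This is a query lower bound. It does not rule out arguments that use inverters in other ways.

\subsection{Technical Overview}

Suppose that the partner wants to maximize a positive payoff $X(t)$ of the transcript $t$. Start from the honest strategy $\pi_0$. Given $\pi_j$, let $V_j(u)$ be its expected payoff from the partial transcript $u$, and let $v_j$ be its expected payoff from the start. Obtain $\pi_{j+1}$ by reweighting each move in proportion to its value under $V_j$. This is the biased-continuation attack of Haitner and Omri \cite{HO14}, applied recursively as in \cite{BHT18}.

We do not try to show that the $\pi_j$ approach an optimal strategy. Instead, we use them to \emph{build the proxy}. Let $R$ be the likelihood ratio of the transcript under $\pi_T$ relative to $\pi_0$. The proxy quits when $R$ exceeds a constant $K$. The honest partner causes this with probability at most $1/K$.

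To see why this restrains every partner, write
\[
X(t)=v_j\cdot A_j(t)\cdot B_j(t),
\]
where $A_j$ collects the multiplicative changes of $V_j$ at the partner's moves, and $B_j$ those at the system's moves. This factorization is familiar from lower bounds for coin flipping (see \cite{HO14}). Whatever the partner does, $B_j$ has expectation one. On the other hand, the product of the $A_j$ is exactly $R$. So when $R\le K$, the inequality of arithmetic and geometric means gives
\[
X(t)\le K^{1/T}\cdot\max_j v_j\cdot\frac1T\sum_{j<T}B_j(t).
\]
Thus no partner beats the best $\pi_j$ by more than a factor $K^{1/T}$. The number of rounds does not appear, so a constant $T$ suffices, and a constant number of nested inversions takes polynomial time.

Three further steps are needed. First, we cap the reweighting, so that an inverter for one iterate remains accurate on the next; pruning serves a similar purpose in \cite{BHT18}. Second, a partner may profit from making the proxy quit. We handle this with an expansion for optimal stopping due to Goldberg and Chen \cite{GC18}. Third, we pass from payoffs to entire views by grouping views according to the posterior of the outcome. These groups play the role of the parts of the multicalibrated partition in \cite{MPV25}.

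\subsection{Organization of the paper}

Section~\ref{sec:prelim} gives definitions. Section~\ref{sec:core} contains the information-theoretic argument, and Section~\ref{sec:eff} makes its strategies efficient. Section~\ref{sec:emul} proves Theorems~\ref{thm:emul} and~\ref{thm:2pc}. Sections~\ref{sec:main} and~\ref{sec:lower} prove Theorems~\ref{thm:main} and~\ref{thm:lower}.

\section{Preliminaries}\label{sec:prelim}

We suppress the dependence on $n$ when it is clear.

\subsection{Systems and Filters}

\begin{definition}
A \emph{system} $S$ has private coins $\omega$ and runs for $r$ rounds. In round $i$ it receives $a_i\in\{0,1\}^\ell$ from its partner and replies with $y_i\in\{0,1\}^\ell$. A \emph{position} is a sequence $h=a_1y_1\cdots a_iy_i$ with $0\le i\le r$. It is a \emph{complete transcript} if $i=r$. A \emph{prefix} is either a position $h$ or an incomplete position followed by a message, written $ha$.

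The partner may stop at any position. When the session ends at $h$, the system produces a private outcome $O=O(\omega,h)$ in a finite set $\cO$ that does not depend on $n$. The system is \emph{efficient} if $r$, $\ell$ and $|\omega|$ are polynomials in $n$, and replies and outcomes are computable in time $\poly(n)$.
\end{definition}

We only consider prefixes that are consistent with some $\omega$. We write $u'\preceq u$ if $u'$ is an initial segment of $u$. Given the partner's coins and the current prefix, $\omega$ is uniform among the coins consistent with that prefix. Therefore the law $\sigma(\cdot\mid ha)$ of the next reply does not depend on the partner. Neither does the law $\Pr[O=\cdot\mid h]$ of the outcome when the session ends at $h$.

A \emph{strategy} $\pi$ assigns a distribution $\pi(\cdot\mid h)$ on messages to every incomplete position. Let $P_\pi$ be the law of the complete transcript generated by $\pi$ and $\sigma$. For a function $X$ of complete transcripts, $\E_\pi[X\mid u]$ denotes its expectation when $\pi$ and $\sigma$ are run forward from $u$. This is defined even if $P_\pi$ never reaches $u$.

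Every partner induces a strategy. If it would stop early, let it continue with all-zero messages. Then take the conditional law of its next message, defined arbitrarily at positions that it cannot reach.

\begin{definition}
A \emph{filter} $F$ is, for each $n$, a set of prefixes of the form $ha$. The system $S^F$ behaves as $S$ until it receives a message $a$ at a position $h$ with $ha\in F$. It then ends the session as though the partner had stopped at $h$, and we say that the partner has \emph{triggered} $F$.
\end{definition}

An unbounded partner can evaluate $F$ itself. So a partner of $S^F$ may be regarded as a partner of $S$ that always stops before entering $F$.

We will use Ville's inequality: a nonnegative martingale that starts at $1$ ever exceeds $K$ with probability at most $1/K$.

\subsection{One-Way Functions}

A polynomial-time function is \emph{infinitely-often one-way} if, for every PPT algorithm and every $c$, there are infinitely many $n$ at which the algorithm inverts it on a uniform $n$-bit input with probability less than $n^{-c}$.

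\begin{theorem}[Impagliazzo and Luby \cite{IL89}]\label{thm:IL}
Assume that infinitely-often one-way functions do not exist. Let $x$ be a uniform string of length $\poly(n)$, and let $f_n(x)$ be computable in polynomial time from $(1^n,x)$. For every $c$ there is a PPT algorithm $\mathsf{Inv}$ such that, for all large $n$,
\[
\dTV\bigl((x,f_n(x)),\ (\mathsf{Inv}(1^n,f_n(x)),f_n(x))\bigr)\le n^{-c}.
\]
\end{theorem}

\section{Restraining Unbounded Partners}\label{sec:core}

This section makes no computational assumptions. Fix a system and a strategy $\pi_0$.

\subsection{The Iteration}

\begin{definition}\label{def:iter}
The parameters are an integer $T\ge1$ and numbers $M\ge1$ and $\kappa\in(0,1]$. Put $L=M(M/\kappa)^T$. For $j=0,\dots,T-1$, given $\pi_j$, choose a function $X_j$ from complete transcripts to $[\kappa,1]$, and define the following.
\begin{enumerate}[label=(\alph*)]
\item The values $V_j(u)=\E_{\pi_j}[X_j\mid u]$ and $v_j=V_j(\emptyset)$.
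\item The factors
\[
A_j(u)=\prod_{ha\preceq u}\frac{V_j(ha)}{V_j(h)},\qquad B_j(u)=\prod_{hay\preceq u}\frac{V_j(hay)}{V_j(ha)}.
\]
\item The capped factor
\[
\bar A_j(u)=1+\sum_{ha\preceq u}\psi\Bigl(\max_{u'\preceq h}A_j(u')\Bigr)\bigl(A_j(ha)-A_j(h)\bigr),
\]
where $\psi(x)=\min\{1,\max\{0,2-x/L\}\}$.
\item The next strategy $\pi_{j+1}(a\mid h)=\pi_j(a\mid h)\,\bar A_j(ha)/\bar A_j(h)$.
\end{enumerate}
Write $P_j=P_{\pi_j}$ and $R=\prod_{j<T}\bar A_j$. A prefix $u$ is \emph{calm} if $A_j(u')\le L$ for all $j<T$ and all $u'\preceq u$.
\end{definition}

We check that $\pi_{j+1}$ is a strategy. For $\lambda$ uniform in $[L,2L]$ we have $\psi(x)=\Pr[\lambda\ge x]$. So $\bar A_j$ is the average over $\lambda$ of the process $A_j$, frozen when it first exceeds $\lambda$. One move multiplies $A_j$ by at most $1/\kappa$, and hence
\begin{equation}\label{eq:cap}
0<\bar A_j\le 2L/\kappa.
\end{equation}
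Since $V_j(h)=\E_{a\sim\pi_j(\cdot\mid h)}V_j(ha)$, a move of $\pi_j$ preserves the expectations of $A_j$ and $\bar A_j$. Thus $\pi_{j+1}(\cdot\mid h)$ sums to one. Replies do not change $A_j$ or $\bar A_j$, so telescoping gives
\begin{equation}\label{eq:ratio}
P_{j+1}=\bar A_j\,P_j,\qquad P_T=R\,P_0.
\end{equation}
In particular, $R$ is a martingale under $P_0$. Finally, $\bar A_j=A_j$ as long as $A_j$ has not exceeded $L$.

\begin{lemma}\label{lem:core}
For every $K\ge1$:
\begin{enumerate}
\item For every partner, the position $h$ at which the session ends satisfies
\[
\E\Bigl[\one\{h\text{ is calm and }R(h)\le K\}\cdot\min_{j<T}V_j(h)\Bigr]\le K^{1/T}\max_{j<T}v_j.
\]
\item A transcript drawn from $P_0$ has a prefix with $R>K$ with probability at most $1/K$. It fails to be calm with probability at most $2T/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Telescoping gives $V_j(u)=v_jA_j(u)B_j(u)$. For every message $a$ we have
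\[
V_j(ha)=\sum_y\sigma(y\mid ha)V_j(hay).
\]
So each reply multiplies $B_j$ by a factor of conditional mean one, while the partner's moves leave $B_j$ unchanged. By optional stopping, $\E[B_j(h)]=1$ for every partner.

If $h$ is calm and $R(h)\le K$, then $\prod_jA_j(h)=R(h)\le K$. Therefore
\[
\min_jV_j(h)\le\Bigl(\prod_{j<T}v_jA_j(h)B_j(h)\Bigr)^{1/T}\le K^{1/T}\max_jv_j\cdot\frac1T\sum_{j<T}B_j(h).
\]
Taking expectations proves Item 1.

The first claim of Item 2 is Ville's inequality. For the second, Markov's inequality shows that $B_i(t)\le M$ for all $i<T$, except with $P_0$-probability $T/M$. Consider such a transcript $t$ that is not calm. Let $j$ be the least index for which $A_j$ exceeds $L$ along $t$. For $i<j$,
\[
\bar A_i(t)=A_i(t)=\frac{V_i(t)}{v_iB_i(t)}\ge\frac{\kappa}{M},
\]
so $P_0(t)\le(M/\kappa)^TP_j(t)$ by (\ref{eq:ratio}). Under $P_j$, the martingale $A_j$ exceeds $L$ with probability at most $1/L$. Summing over $j$, these transcripts have $P_0$-probability at most $T(M/\kappa)^T/L=T/M$.
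\end{proof}

\subsection{Payoffs for Stopping Early}

If the partner is paid $G(h)$ for stopping at $h$, we need $V_j\ge G$ at every position, and we need $v_j$ to be nearly attainable. The following construction is due to Goldberg and Chen \cite{GC18}. We include its short proof.

\begin{lemma}\label{lem:stop}
Let $\pi$ be a strategy, $G$ a function from positions to $[1/2,1]$, and $m\ge1$ an integer. For positions $h$ and complete transcripts $t$, define
\[
D_0(h)=1-G(h),\qquad \mu_i(t)=\min_{h\preceq t}D_i(h),\qquad D_{i+1}(h)=D_i(h)-\E_\pi[\mu_i\mid h].
\]
Let $X=1-\sum_{i<m}\mu_i$ and $V(u)=\E_\pi[X\mid u]$. Then $X$ takes values in $[1/2,1]$, and $V(h)\ge G(h)$ at every position. Moreover, every complete transcript passes through a position $h$ with $V(h)-G(h)\le1/m$.
\end{lemma}

\begin{proof}
We have $\mu_i(t)\le D_i(h)$ whenever $h\preceq t$. By induction all $D_i$ and $\mu_i$ are nonnegative, so both sequences are nonincreasing in $i$. Telescoping gives $V(h)=G(h)+D_m(h)\ge G(h)$. In particular, $1/2\le G(t)\le X(t)\le1$. Finally,
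\[
\min_{h\preceq t}\bigl(V(h)-G(h)\bigr)=\mu_m(t)\le\frac1m\sum_{i<m}\mu_i(t)\le\frac1m.\qedhere
\]
\end{proof}

\section{Making the Iteration Efficient}\label{sec:eff}

In this section the system is efficient, and we assume that infinitely-often one-way functions do not exist.

\begin{definition}
A law $P$ on complete transcripts is \emph{approximately samplable} if, for every $c$, some PPT algorithm samples it within total variation distance $n^{-c}$ for all large $n$.

A function $\varphi$ on prefixes is \emph{$P$-estimable} if, for every $c$, some PPT algorithm has the following property for all large $n$. With probability at least $1-n^{-c}$ over $t\sim P$ and its coins, on each input $u\preceq t$ in the domain of $\varphi$ it outputs $\varphi(u)\pm n^{-c}$.
\end{definition}

Estimability is preserved by sums of constantly many functions, by fixed efficiently computable Lipschitz maps, and by maxima and minima over the prefixes of the input.

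\begin{lemma}\label{lem:closure}
Let $P=P_\pi$ be approximately samplable.
\begin{enumerate}
\item For every $c$, some PPT partner generates a transcript within distance $n^{-c}$ of $P$, for all large $n$.
\item If a $[0,1]$-valued function $X$ of complete transcripts is $P$-estimable, then so is $u\mapsto\E_\pi[X\mid u]$.
\item If $\pi$ is induced by a PPT partner, then $h\mapsto\Pr[O=o\mid h]$ is $P$-estimable for each $o\in\cO$.
\item Let $P'=\varphi P$ be a probability law, where $\varphi\le\poly(n)$ is $P$-estimable. Then $P'$ is approximately samplable, and every $P$-estimable function is $P'$-estimable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta$ be an inverse polynomial, which we may take as small as we like. Take a sampler whose law $Q$ is within $\eta$ of $P$. Apply Theorem~\ref{thm:IL} to the map that sends a length and the sampler's coins to the prefix of that length. Running the sampler on the recovered coins gives a PPT algorithm $\Cont$ that extends prefixes to complete transcripts.

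There are only $2r+1$ lengths. So we can ensure that, for the prefix $u$ of any fixed length, $(u,\Cont(u))$ is within $\eta$ of $(u,t)$ when $t\sim Q$. Replacing $Q$ by $P$ on both sides gives
\begin{equation}\label{eq:cont}
\E_{t\sim P}\ \dTV\bigl(\Cont(u),P(\cdot\mid u)\bigr)\le3\eta.
\end{equation}

\emph{Item 1.} At position $h$, send the next message of $\Cont(h)$. Couple this execution with an execution of $\pi$ until they first differ. By (\ref{eq:cont}), they differ with probability at most $3r\eta$.

\emph{Item 2.} Take an estimator for $X$ with error and failure probability at most $\eta$, and clip it to $[0,1]$. Let $e(u)$ be its expected output on $\Cont(u)$. By (\ref{eq:cont}), for each length,
\[
\E\bigl|e(u)-\E_\pi[X\mid u]\bigr|\le5\eta.
\]
By Markov's inequality and a union bound, the difference is at most $\sqrt\eta$ at all prefixes of $t$, except with probability $5(2r+1)\sqrt\eta$. We estimate $e(u)$ by averaging polynomially many independent runs.

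\emph{Item 3.} Invert the map that sends a length and the coins of both parties to the position of that length. Compute the outcome from the recovered coins of the system. Then average as in Item 2.

\emph{Item 4.} Let $C\ge\varphi$ be a polynomial bound. Draw $t\sim Q$ and accept it with probability $\widehat\varphi(t)/C$, where $\widehat\varphi$ is an estimate clipped to $[0,C]$. Make up to $nC$ trials. Each trial is within $O(\eta)$ of an ideal one, which accepts with probability $1/C$ and then has law $P'$. The total error is $O(nC\eta)+e^{-n}$. The last claim holds because $P'\le CP$.
\end{proof}

\begin{lemma}\label{lem:eff}
In Definition~\ref{def:iter}, let $\pi_0$ be induced by a PPT partner, let $T$ be constant, and let $M$ and $1/\kappa$ be polynomials in $n$. Let $G$ be $P_0$-estimable. Suppose either that $X_j=G$ for all $j$, or that $X_j$ is obtained from $\pi_j$ and $G$ by Lemma~\ref{lem:stop} with a constant $m$.

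Then, for every $j\le T$, the law $P_j$ is approximately samplable and every $P_0$-estimable function is $P_j$-estimable. For $j<T$, the function $V_j$ is $P_j$-estimable.
\end{lemma}

\begin{proof}
The first two claims hold for $j=0$. Suppose that they hold for some $j<T$. Then $G$ is $P_j$-estimable. Constantly many applications of Lemma~\ref{lem:closure}(2) show that $X_j$ and $V_j$ are too.

Since $V_j\ge\kappa$ and $A_j$ has at most $r$ factors, we can estimate $A_j$ at all prefixes within a factor $1\pm\eta$, for any inverse polynomial $\eta$. Insert these estimates in the formula for $\bar A_j$. If $\max_{u'\preceq h}A_j(u')>3L$, the true and the estimated term for $ha$ are both zero. Otherwise the weight $\psi$ has error $O(\eta)$ and $A_j(h),A_j(ha)\le3L/\kappa$, so the term has error $O(\eta L/\kappa)$.

As $L/\kappa$ is a fixed polynomial, $\bar A_j$ is $P_j$-estimable. By (\ref{eq:cap}), (\ref{eq:ratio}) and Lemma~\ref{lem:closure}(4), the first two claims hold for $j+1$.
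\end{proof}

\section{Proof of the Emulation Theorem}\label{sec:emul}

In this section we continue to assume that infinitely-often one-way functions do not exist.

\subsection{One Payoff Function}

\begin{lemma}\label{lem:one}
Let $S$ be an efficient system and $\sH$ a PPT partner. Fix a finite set $\cZ$, a rational-valued function $g:\cO\times\cZ\to[1/2,1]$, and constants $K\ge1$ and $\gamma>0$. There are a filter $F_g$ and finitely many PPT partners with outputs in $\cZ$ such that, for all large $n$:
\begin{enumerate}
\item $\sH$ triggers $F_g$ with probability at most $2/K$.
\item If a partner with output $Z\in\cZ$ never enters $F_g$, then its payoff $\E[g(O,Z)]$ exceeds that of the best of these PPT partners by at most $2\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi_0$ be induced by $\sH$, and put
\[
G(h)=\max_{z\in\cZ}\E[g(O,z)\mid h].
\]
By Lemma~\ref{lem:closure}(3), $G$ and each term in the maximum are $P_0$-estimable. Choose constants $T$ and $m$ with $K^{1/T}\le1+\gamma$ and $m\ge6/\gamma$. Run Definition~\ref{def:iter} with $\kappa=1/2$ and $M=n$, taking $X_j$ from Lemma~\ref{lem:stop} applied to $\pi_j$ and $G$. Define
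\[
F_g=\{ha:\ ha\text{ is not calm, or }R(ha)>K\}.
\]
By Lemma~\ref{lem:core}(2), $\sH$ triggers $F_g$ with probability at most $1/K+2T/n$. This proves Item 1.

A partner that never enters $F_g$ ends at a calm position $h$ with $R(h)\le K$. Since $G\le V_j$ for every $j$, Lemma~\ref{lem:core}(1) gives
\begin{equation}\label{eq:upper}
\E[g(O,Z)]\le\E[G(h)]\le(1+\gamma)\max_jv_j\le\max_jv_j+\gamma.
\end{equation}

It remains to attain $v_j-\gamma$ efficiently. Consider first a partner that plays $\pi_j$ exactly. At each position it estimates $V_j-G$ within $1/m$, and it stops as soon as the estimate is at most $2/m$. It then outputs a $z$ that maximizes its estimate of $\E[g(O,z)\mid h]$, again computed within $1/m$.

By Lemma~\ref{lem:eff}, these estimates take polynomial time and are all accurate with probability $1-o(1)$. In that event, Lemma~\ref{lem:stop} shows that the partner stops at some $h$ with $V_j(h)-G(h)\le3/m$, and its output is within $2/m$ of optimal. Since $V_j$ is a martingale under $P_j$, optional stopping gives a payoff of at least $v_j-5/m-o(1)$.

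Now replace the moves of $\pi_j$ by those of the PPT partner of Lemma~\ref{lem:closure}(1). This costs another $o(1)$, so the payoff is at least $v_j-\gamma$ for large $n$. Together with (\ref{eq:upper}), this proves Item 2.
\end{proof}

\subsection{Moving from Payoffs to Views}

\begin{proof}[Proof of Theorem~\ref{thm:emul}]
We may assume that $\eps\le1$. Partition the simplex of distributions on $\cO$ into finitely many cells of total variation diameter at most $\eps/2$. Let $\cZ$ be the set of cells, and let $\gamma=\eps/16$. Let $\cG$ be a finite set of rational-valued functions $\cO\times\cZ\to[1/2,1]$ that approximates every function with this range within $\gamma$ in each coordinate.

Apply Lemma~\ref{lem:one} to every $g\in\cG$, with $K=2|\cG|/\eps$. Let $F=\bigcup_gF_g$, and let $\sE_1,\dots,\sE_N$ be all the resulting PPT partners. Item 1 follows by a union bound.

For Item 2, let $U$ be the output of $\sP$ against $S^F$, and let $Z$ be the cell that contains the posterior of $O$ given $U$. Let $\Sim(z)$ sample $U$ conditioned on $Z=z$, and define it arbitrarily if that event has probability zero. The posterior of $O$ given $Z$ is an average of posteriors from one cell. Hence
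\begin{equation}\label{eq:label}
\dTV\bigl((O,U),(O,\Sim(Z))\bigr)\le\eps/2.
\end{equation}

Let $\nu$ be the law of $(O,Z)$, and let $\nu_i$ be the joint law of the outcome and the output of $\sE_i$ against $S$. Lemma~\ref{lem:one} gives $\E_\nu g\le\max_i\E_{\nu_i}g+2\gamma$ for all $g\in\cG$. By rounding, the same holds with $4\gamma$ for every $g$ with values in $[1/2,1]$. By rescaling, it holds with $8\gamma$ for every $g$ with values in $[0,1]$. The minimax theorem now yields
\[
\min_w\dTV\Bigl(\nu,\sum_iw_i\nu_i\Bigr)=\max_{0\le g\le1}\ \min_i\bigl(\E_\nu g-\E_{\nu_i}g\bigr)\le8\gamma=\eps/2.
\]
Apply $\Sim$ to the second coordinate and combine with (\ref{eq:label}).
\end{proof}

\subsection{Two-Party Computation}

\begin{proof}[Proof of Theorem~\ref{thm:2pc}]
As usual, the protocol prescribes an output whenever the other party quits, including at the outset. After padding with empty messages, each party is a system: it draws a uniform input, and its outcome is its input together with its output. Let $C$ be the number of input pairs.

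Apply Theorem~\ref{thm:emul} to each party with error $\eps'=\eps/(4C)$, taking for $\sH$ the other party with a uniform input. Fix a large $n$. In the new protocol, each party follows the old one and applies its own filter.

On any fixed pair of inputs, an honest execution triggers a filter with probability at most $2C\eps'=\eps/2$. So correctness is preserved up to $\eps/2$.

Now let Bob be corrupted and unbounded; the case of Alice is symmetric. Theorem~\ref{thm:emul} gives $w$ and $\Sim$ that emulate his attack with error at most $C\eps'$ for each input of Alice. Every $\sE_i$ is a PPT attack on the old protocol, so it has an ideal-model simulator. The outputs of $\sE_i$ and of Alice lie in a fixed finite set, so the computational error $\beta+o(1)$ of that simulator is also a statistical error.

Our ideal adversary samples $i\sim w$, runs the simulator of $\sE_i$, and applies $\Sim$ to the result. There are finitely many $\sE_i$, so for large $n$ its error is at most $\beta+\eps$, whatever the unbounded attack.
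\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Given $S_0,S_1$, let $S$ be the system that runs $S_b$ for a uniform bit $b$ and has outcome $O=b$.

\subsection{Proxies: (a) Implies (b)}

\begin{proof}
Enumerate the PPT partners. For $d\ge1$, let $\sH_d$ run one of the first $d$ of them, choosing each with probability at least $1/(2d)$. Apply Theorem~\ref{thm:emul} to $S$ and $\sH_d$ with $\eps=d^{-2}$, and call the filter $F_d$. For large $n$, each of the first $d$ partners triggers $F_d$ against either $S_b$ with probability at most $4/d$.

Let $k\le d$, and consider an unbounded distinguisher with $k$ sequential sessions of $S_b^{F_d}$. Once its state at the start of a session is fixed, it is an unbounded partner whose output is its next state. Replace each such partner by its emulation. For each value of $b$, this changes the law of the next state by at most $2\eps$. So the advantage changes by at most $4k\eps\le4/d$.

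The new distinguisher interacts with the original system. In each session it only chooses an index in $[N]$ and receives an element of $\cZ$. After fixing its remaining coins, it is one of finitely many decision trees, and each tree defines a PPT distinguisher. Therefore
\[
\Delta_k(S_0^{F_d},S_1^{F_d})\le\alpha_k(S_0,S_1)+5/d\qquad\text{for all }k\le d\text{ and all large }n\in I.
\]

Choose $n_1<n_2<\cdots$ so that both conclusions about $F_d$ hold for all $n\ge n_d$ in $I$. Define $\tS_b=S_b^{F_d}$ for $n_d\le n<n_{d+1}$. Every PPT partner triggers this filter with probability $o(1)$, which proves Item 1. We also obtain $\limsup_{n\in I}\Delta_k(\tS_0,\tS_1)\le\alpha_k(S_0,S_1)$ for every $k$.

For the reverse inequality, take a PPT distinguisher with $k$ sessions of $S_b$. Seen from one session, the distinguisher and the other sessions form a PPT partner. So the filter is triggered in some session with probability $o(1)$, and the distinguisher has the same advantage on the proxies, up to $o(1)$.
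\end{proof}

Recall that $d_H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$.

\begin{corollary}\label{cor:hel}
Assume (a), and let $\tS_0,\tS_1$ be the proxies from (b). Let $\delta_n$ be the largest Hellinger distance between the views of an unbounded partner in one session with $\tS_0$ and with $\tS_1$. Put $\delta_H=\limsup_{n\in I}\delta_n$. For every constant $k$,
\[
1-e^{-k\delta_H^2}\le\alpha_k(S_0,S_1)\le\sqrt{2k}\,\delta_H.
\]
\end{corollary}

\begin{proof}
Repeating an optimal partner and using (\ref{eq:hel}) gives $\Delta_k(\tS_0,\tS_1)\ge1-e^{-k\delta_n^2}$. For any sequential distinguisher, each session multiplies the affinity $1-d_H^2$ of its views by at least $1-\delta_n^2$. So its final views have $d_H^2\le k\delta_n^2$, and $\Delta_k(\tS_0,\tS_1)\le\sqrt{2k}\,\delta_n$. Take upper limits.
\end{proof}

\subsection{Concurrent Sessions: (a) Implies (c)}

With polynomially many sessions, a constant additive error per session is too much. But Lemma~\ref{lem:core} has multiplicative error, and it yields the following hardcore lemma.

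\begin{lemma}\label{lem:hardcore}
Assume (a). Fix an efficient system and a PPT partner $\sH$ with transcript law $P_0$. Let $G$ be a $P_0$-estimable function from complete transcripts to $[0,1]$. Suppose that every PPT partner has $\E[G]\le\delta(n)+n^{-\omega(1)}$ on $I$. Then, for all constants $\gamma\in(0,1]$ and $c\in\N$, there are sets $\Gamma$ of complete transcripts such that, for all large $n\in I$:
\begin{enumerate}
\item every unbounded partner has $\E[G\one_\Gamma]\le(1+\gamma)\delta+n^{-c}$;
\item $\E_{P_0}[G(1-\one_\Gamma)]\le\gamma\delta+n^{-c}$.
\end{enumerate}
Here all partners complete the session.
\end{lemma}

\begin{proof}
Let $K=1/\gamma$, and choose a constant $T$ with $K^{1/T}\le1+\gamma$. Run Definition~\ref{def:iter} with $M=1/\kappa=n^{c+1}$ and $X_j=\max\{G,\kappa\}$. By Lemma~\ref{lem:eff} and Lemma~\ref{lem:closure}(1), each $P_j$ is within $\kappa/2$ of the transcript law of a PPT partner. Hence, for large $n\in I$,
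\[
\E_{P_j}[G]\le\delta+\kappa\quad(j\le T),\qquad v_j\le\delta+2\kappa\quad(j<T).
\]
Let $\Gamma$ be the set of calm complete transcripts with $R\le K$. Lemma~\ref{lem:core}(1) bounds the expectation in Item 1 by $(1+\gamma)(\delta+2\kappa)$. By Lemma~\ref{lem:core}(2) and (\ref{eq:ratio}), the expectation in Item 2 is at most
\[
\frac{2T}{M}+\frac{\E_{P_0}[GR]}{K}=\frac{2T}{M}+\gamma\,\E_{P_T}[G]\le\gamma\delta+(2T+1)\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof that (a) implies (c)]
Let $\sD$ be the concurrent distinguisher. We may assume that it completes all $k$ sessions. Let $\sigma_b(t)$ be the probability that $S_b$ gives the replies in $t$ to the messages in $t$. On transcripts of $S_1$, define
\[
G(t)=\max\{0,\,1-\sigma_0(t)/\sigma_1(t)\}.
\]
The likelihood ratio of the view of $\sD$ is $\prod_i\sigma_0(t_i)/\sigma_1(t_i)$, where $t_i$ is the transcript of session $i$. This is at least $\prod_i(1-G(t_i))$. So, with expectations taken under $b=1$,
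\begin{equation}\label{eq:adv}
\text{advantage of }\sD\le\E\Bigl[1-\prod_{i\le k}(1-G(t_i))\Bigr].
\end{equation}

We apply Lemma~\ref{lem:hardcore} to the system $S_1$. The partner $\sH$ chooses $i\in[k]$, each with probability at least $1/(2k)$. It runs $\sD$, forwards session $i$ to the real system, and simulates the other sessions using $S_1$.

To check the hypotheses, let $p(t)=\sigma_1(t)/(\sigma_0(t)+\sigma_1(t))$. This is the posterior of $O=1$ in the system $S$. By Lemma~\ref{lem:closure}(3), it is estimable for any PPT partner of $S$, and hence for any PPT partner of $S_1$. Since $G=\max\{0,2-1/p\}$ is a $4$-Lipschitz function of $p$, it is estimable too.

Next, for any PPT partner of $S_1$, the expectation $\E[G]$ equals the total variation distance between its transcripts with $S_0$ and with $S_1$. Comparing an estimate of $p$ with $1/2$ attains this advantage up to any inverse polynomial. So $\E[G]\le\delta+n^{-\omega(1)}$ on $I$.

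Let $\Gamma$ be given by Lemma~\ref{lem:hardcore}, with additive error $\eta=n^{-c'}$, and put $G'=G\one_\Gamma$. Replacing $G$ by $G'$ in (\ref{eq:adv}) costs at most
\[
\sum_{i\le k}\E[G(t_i)-G'(t_i)]\le2k(\gamma\delta+\eta).
\]

For $G'$ we use the information-theoretic argument (compare \cite{MPR07}). Let $W(u)$ be the largest expected value of $G'$ that an unbounded partner can obtain from the prefix $u$. Let $u_i$ be the current prefix of session $i$. A message of $\sD$ in session $i$ cannot increase $W(u_i)$, and a reply preserves its conditional expectation. Neither affects the other sessions. Thus $\prod_i(1-W(u_i))$ is a submartingale, and
\[
\E\Bigl[1-\prod_i(1-G'(t_i))\Bigr]\le\phi(W(\emptyset)),\qquad\text{where }\phi(x)=1-(1-\min\{x,1\})^k.
\]
The function $\phi$ is nondecreasing, concave and $k$-Lipschitz, with $\phi(0)=0$. Since $W(\emptyset)\le(1+\gamma)\delta+\eta$, the advantage of $\sD$ is at most
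\[
(1+\gamma)\phi(\delta)+2\gamma k\delta+3k\eta.
\]

Finally, $\phi(\delta)\ge1-e^{-k\delta}\ge k\delta/(1+k\delta)$. If $k\delta\ge1/\eps$, then $(1+\eps)\phi(\delta)\ge1$ and there is nothing to prove. Otherwise $k\delta\le(1+1/\eps)\phi(\delta)$. It then suffices to choose $\gamma$ with $\gamma(3+2/\eps)\le\eps$, and $c'$ with $3k\eta\le n^{-c}$.
\end{proof}

\begin{remark}\label{rem:bht}
Take a PPT coin-flipping protocol in which honest parties always agree on a winner, and no PPT cheater wins with probability above $1-\beta$, for a constant $\beta>0$. Let $S_b$ play the role that its partner requests, and reveal $b$ if the partner wins. These systems are $(1-\beta)$-indistinguishable. Relaying messages between two sessions in opposite roles always reveals $b$, whereas (c) bounds the advantage by $1-\beta^2+o(1)$. So infinitely-often one-way functions exist, as shown in \cite{BHT18}.
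\end{remark}

\subsection{One-Way Functions Rule Out (b) and (c)}

The counterexample is Blum's coin flip \cite{Blu81}. The relay attack on it is in the spirit of \cite{BIN97}.

\begin{proof}
Suppose that an infinitely-often one-way function exists. For each $d$, consider the algorithm that runs the first $d$ PPT algorithms and returns any correct preimage. Choose a length $n_d>n_{d-1}$ at which it succeeds with probability below $n_d^{-d}$. The function is then one-way on $I=\{n_1,n_2,\dots\}$.

The constructions of \cite{HILL99,Nao91} work at each input length separately. They give a bit commitment in which the receiver first sends a random string $\rho$. It is hiding on $I$ against every PPT receiver. For all but a $2^{-n}$ fraction of the strings $\rho$, no commitment can be opened in both ways.

The system $S_b$ lets its partner request one of two roles.
\begin{itemize}
\item As \emph{sender}, it receives $\rho$, commits to a uniform bit $z$, and receives a bit $z'$. It then opens $z$, and also sends $b$ if $z=z'$.
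\item As \emph{receiver}, it sends $\rho$, receives a commitment, and sends a uniform bit $z'$. It then sends $b$ if it receives a valid opening to a bit $z\ne z'$.
\end{itemize}
By hiding and binding, a PPT partner obtains $b$ with probability at most $1/2+n^{-\omega(1)}$ on $I$. Nothing else depends on $b$. So the systems are $1/2$-indistinguishable on $I$, and $\alpha_1\le1/2$. Relaying between a sender and a receiver has advantage $1>3/4$, which refutes (c).

To refute (b), suppose that $\tS_0,\tS_1$ satisfy its first item. Consider the PPT tester for $S_b$ that requests a sender and sends uniform $\rho$ and $z'$. It checks that the opening is valid, and that $b$ is sent if $z=z'$. The system $S_b$ always passes, so $\tS_b$ passes with probability $1-o(1)$.

Let an unbounded distinguisher act like the tester, but choose $z'$ to be a bit to which the commitment can be opened, if there is one. Each transcript is at most twice as likely for this distinguisher as for the tester. So its transcript also passes with probability $1-o(1)$. When it passes and $\rho$ is binding, $z=z'$ and $b$ is revealed. Hence $\Delta_1(\tS_0,\tS_1)\to1$ on $I$, contradicting the second item of (b).
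\end{proof}

\section{The Dependence on the Error: Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We build the game in stages. Each stage has a hidden \emph{owner}, whose moves decide the owner of the next stage. To learn who owns a stage, one must learn the owners of many stages below it.

Let $N=4n^2$ and $r=nN$. A stage has $r$ rounds. In each round, Alice sends $a$ and then Bob sends $y$.

\begin{definition}
A random \emph{tree of height $i$} with a given owner, Alice or Bob, is defined recursively. A tree of height $0$ is a single leaf, at which $f$ names the owner. A tree of height $i\ge1$ begins with one stage.
\begin{enumerate}[label=(\alph*)]
\item Each position of the stage carries $N$ tokens, each labeled with a party. At the initial position, each party has $N/2$ tokens.
\item Token $j$ at position $hay$ copies the label of a uniformly random \emph{parent} token at $h$. The parent is a random function of $(ha,j)$ if Alice is the owner, and of $(hay,j)$ if Bob is.
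\item Each final position of the stage selects one of its tokens uniformly. An independent tree of height $i-1$ is attached there, and its owner is the label of that token.
\end{enumerate}
\end{definition}

Along a fixed path, the labels follow the Wright--Fisher model of population genetics. We first show that the owner is hard to learn, by an identical-until-bad argument.

\begin{lemma}\label{lem:alarm}
The oracle for a tree of height $i$ can be equipped with an \emph{alarm}, which may sound just before a query is answered, such that for every algorithm:
\begin{enumerate}
\item The law of the interaction up to the alarm, including when the alarm sounds, is the same for both owners.
\item $\Pr[\text{alarm}]\le n^{-i}\,\E[Q]$, where $Q$ counts the queries up to and including the one that sounds the alarm.
\end{enumerate}
\end{lemma}

\begin{proof}
At height $0$, sound the alarm on the first query. For $i\ge1$, equip each attached subtree with its alarm. By induction, we need not sample the owner of a subtree until that alarm sounds. At that moment we perform a \emph{lookup}: we trace the ancestors of the selected token back to the initial position, sampling parents as needed.

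The alarm of the whole tree sounds in two cases. The first is at the $2n$-th lookup. The second is a \emph{conflict}: a trace reaches a new pair $(hay,j)$, and an earlier trace visited $(hay',j)$ for some $y'\ne y$. Before a conflict, every new pair receives a fresh uniform parent under either owner. This proves Item 1.

The path of an earlier lookup separates from the current path in exactly one round, and its trace visits one token at the end of that round. So each earlier lookup creates at most one pair at which the current trace can conflict. A new pair is always reached by a fresh uniform choice. Thus each lookup causes a conflict with conditional probability at most $2n/N$. If $\Lambda$ is the number of lookups, then
\[
\Pr[\text{alarm}]\le\Bigl(\frac1{2n}+\frac{2n}{N}\Bigr)\E[\Lambda]=\frac{\E[\Lambda]}{n}.
\]
For any one subtree, the rest of the experiment is an algorithm that queries it. Summing the induction hypothesis over the subtrees gives $\E[\Lambda]\le n^{-(i-1)}\E[Q]$, which proves Item 2.
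\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f$ be a random tree of height $d$ owned by Alice, and let $q=n^{d-1}/4$. Run Alice's attack, and then run Bob's attack with fresh coins on the same $f$. In the analysis, we expose the random choices along every queried path and along the paths actually played.

\emph{A stage owned by the honest party.} Condition on everything exposed before such a stage. In each round the honest party sends a uniform $n$-bit string. Except with probability $(2q+2)2^{-n}$, the resulting prefix lies on no exposed path. The parents for that round are then fresh and uniform.

With fresh parents, two tokens at the end of the stage have different initial ancestors with probability $(1-1/N)^r\le e^{-n}$. So, except with probability $Ne^{-n}$, all final tokens have the same label. By symmetry, that label is equally likely to be either party. Since $q\le n^{\log n}$, for large $n$ the honest party also owns the next tree with probability at least $1/2-2^{-n/2}$.

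\emph{Alice's attack.} By Lemma~\ref{lem:alarm}, the probability that some subtree of height $d-1$ sounds its alarm during the first stage is at most $qn^{-(d-1)}=1/4$. Until that happens, the interaction is independent of the tokens of the first stage. The label selected at any fixed final position is uniform. So Bob owns the second stage with probability at least $3/8$. It follows that Alice loses with probability at least
\[
\tfrac38\bigl(\tfrac12-2^{-n/2}\bigr)^{d-1}\ge2^{-d-1}.
\]

\emph{Bob's attack.} Now the honest party owns the first stage. Conditioned on the whole of Alice's attack, Bob loses with probability at least $(1/2-2^{-n/2})^d\ge2^{-d-1}$.

So both attacks lose with probability at least $4^{-d-1}$. Given $f$, they are independent. Hence for some $f$ the product of the two losing probabilities is at least $4^{-d-1}$, and so is each factor.
\end{proof}

\section{Conclusion}

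For distributions, information-theoretic proxies exist unconditionally. For efficient interactive systems, with uniform distinguishers and vanishing error, they exist in general exactly when infinitely-often one-way functions do not. In that case the proxy is the original system with a rule for quitting, and the rule is a likelihood-ratio test between honest behavior and an efficient attack.

Two questions remain. Our exact characterization covers sequential sessions, while for concurrent sessions we prove only the bound in Theorem~\ref{thm:main}(c). Does one filter per session also give the exact concurrent advantage? Also, Theorem~\ref{thm:lower} shows that honest continuations alone cannot give inverse-polynomial additive error in polynomial time. Can a different use of inverters do so?

\end{document}
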